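# A Short Proof of Sublinear Regret and Zero Constraint Violation for Model-Free Average-Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Liu, and Ying (2022) state that their model-free algorithm Triple-QA has $\tilde O\big(\frac{\sqrt{SA}\kappa}{\delta}K^{5/6}\big)$ regret and zero constraint violation in average-reward Constrained Markov Decision Processes (CMDPs), once the horizon $K$ exceeds an explicit threshold. For the algorithm as printed, this is false: the violation is linear in $K$ on a CMDP with one state. We make three small repairs and show that none of them can be omitted. For the repaired algorithm we prove the full guarantee, under the same assumptions and the same threshold on $K$, and without knowledge of $\delta$. The proof consists of one application of Hoeffding's inequality and two telescoping sums.

## Introduction

In constrained reinforcement learning, an agent collects reward in an unknown environment while keeping its average utility above a given level (Altman 1999). Algorithms of the Q-learning type are attractive for this task because they store only $O(SA)$ numbers and never solve a planning problem. Wei, Liu, and Ying (2022), henceforth WLY, proposed such an algorithm for the average-reward setting. It combines their episodic algorithm Triple-Q (Wei, Liu, and Ying 2021) with Optimistic Q-learning (Wei et al. 2020), which builds on Jin et al. (2018) and Dong et al. (2019).

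Later papers obtain better exponents with other kinds of algorithms. Chen, Jain, and Luo (2022) and Yu, Bae, and Lee (2026) estimate the transition kernel. Ghosh, Zhou, and Shroff (2023) and Yu, Baek, and Lee (2026) study linear CMDPs, and their efficient algorithms use least-squares value iteration or, under stronger assumptions, policy optimization. Both 2026 papers assume that the Slater constant is known. We know of no shorter proof of the WLY guarantee, which leads to the following question:

*How little analysis is needed to obtain $\tilde O(K^{5/6})$ regret and zero violation from Q-learning and a virtual queue?*

We show that two short lemmas and one drift inequality suffice (Table 1). The WLY theorem cannot be proved literally, as Proposition 4 gives a counterexample. **We prove its full conclusion, under its hypotheses, for a repaired Triple-QA.** No lemma of WLY and no earlier regret bound is assumed.

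| Task | WLY | This paper |
|---|---|---|
| Optimism | Discounted value functions, a comparison with the average reward, and span bounds | An explicit lower barrier (Lemma 2) |
| Learning error | Two error recursions, each unrolled $K^{1/6}\log K$ times | One telescoping potential (Lemma 3) |
| Regret and violation | Two drift lemmas and an exponential-moment bound on the queue | One drift inequality, (11) |

Table 1: Ingredients of the two analyses.

Several ideas are borrowed. The optimism induction is that of Jin et al. (2018), applied to the Lagrangian as in WLY. Lemma 3 is a version of Theorem 1 of Wei et al. (2020) for an arbitrary comparator policy. Its potential, which we have not seen in this form, packages their cancellation argument together with the learning-rate identity of Jin et al. The drift step is the drift-plus-penalty method (Neely 2010). Tightening the constraint, and bounding the violation through the trivial bound $\text{Regret}\ge -K$, appear in Mahdavi, Jin, and Yang (2012). A multiplier driven by observed utilities is used, for example, by Yu, Baek, and Lee (2026).

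## Preliminaries

The CMDP has $S$ states, $A$ actions, a transition kernel $p$, a reward $r(s,a)\in[0,1]$, a utility $g(s,a)\in[0,1]$, and a threshold $\rho\in[0,1]$. We write $Pu(s,a)=\sum_{s'}p(s'|s,a)u(s')$ and $sp(u)=\max u-\min u$.

As in WLY, every stationary, possibly randomized, policy $\pi$ induces an irreducible aperiodic chain. It therefore has reward and utility rates $J_r^\pi,J_g^\pi$ and relative value functions $v^\pi,w^\pi$ satisfying

$$
\begin{aligned}
J_r^\pi+v^\pi(s)&=\sum_a\pi(a|s)\,(r+Pv^\pi)(s,a),\\
J_g^\pi+w^\pi(s)&=\sum_a\pi(a|s)\,(g+Pw^\pi)(s,a).
\end{aligned}\tag{1}
$$

Let $J_r^*=\max\{J_r^\pi:J_g^\pi\ge\rho\}$. With $r_k=r(s_k,a_k)$ and $g_k=g(s_k,a_k)$, define

$$
\text{Regret}(K)=\mathbb E\sum_{k=1}^K(J_r^*-r_k),\qquad 
\text{Violation}(K)=\mathbb E\sum_{k=1}^K(\rho-g_k).
$$

Zero violation means $\text{Violation}(K)\le0$.

**Assumption 1** (Slater's condition). *Some stationary policy has $J_g^\pi\ge\rho+\delta$, where $\delta>0$.*

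For $0\le\epsilon\le\delta$, let $\pi^{\epsilon,*}$ maximize $J_r^\pi$ subject to $J_g^\pi\ge\rho+\epsilon$, and let $J_r^{\epsilon,*}$ be the maximum. The pairs $(J_r^\pi,J_g^\pi)$ form a compact convex set, namely a linear image of the polytope of occupancy measures (Altman 1999). As in WLY, mixing an optimal pair and a Slater pair with weights $1-\epsilon/\delta$ and $\epsilon/\delta$ gives

$$
J_r^{\epsilon,*}\ge(1-\epsilon/\delta)J_r^*\ge J_r^*-\epsilon/\delta. \tag{2}
$$

Call $\pi$ *$\kappa$-bounded* if $sp(v^\pi)\le\kappa$ and $sp(w^\pi)\le\kappa$. The learner is given a number $\kappa\ge1$ such that $\pi^{\epsilon,*}$ is $\kappa$-bounded for the $\epsilon$ that the algorithm uses. WLY rely on the same property; see their Eqs. (17) and (27) and their notation table.

## Triple-QA and Its Repair

We keep the following parameters of WLY:

$$
H=\eta=K^{1/6},\qquad \gamma=1-\frac1H,\qquad \iota=32\log(\sqrt2K),\qquad \epsilon=\frac{9\kappa\sqrt{SA\iota}}{H},
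$$

$$
\alpha_\tau=\frac{\chi+1}{\chi+\tau},\qquad b_\tau=\kappa\sqrt{\iota\alpha_\tau}.
$$

Their pseudo-code has $8$ in place of $32$, and everything below holds for either value.

Triple-QA runs in frames of $K^\beta$ steps, with $\beta=2/3$ and $\chi=K^{1/3}$. At the start of a frame, it resets the visit counts to $0$ and four tables $Q,C,\hat Q,\hat C$ to $H$. It also fixes $\lambda=Z/\eta$, where $Z$ is a virtual queue that starts at $0$. It then plays greedily for $\hat Q+\lambda\hat C$.

On the $\tau$th visit to $(s,a)$, with next state $s'$, the entries $Q(s,a)$ and $C(s,a)$ move a fraction $\alpha_\tau$ of the way to the targets

$$
r(s,a)+\gamma\hat V(s')+b_\tau\qquad\text{and}\qquad g(s,a)+\gamma\hat W(s')+b_\tau .
$$

Here $\hat V(s')$ and $\hat W(s')$ are the values of $\hat Q$ and $\hat C$ at a greedy action in $s'$. The new entries are copied into $\hat Q,\hat C$ if they pass the *test* "$Q\le\hat Q$ and $C\le\hat C$." Step $k$ earns a *credit* $(1-\gamma)\hat C(s_k,a_k)$. At the end of the frame (WLY, Eq. (14)),

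$$
Z\leftarrow\Big(Z+K^{-\beta}\sum_{k\in\text{frame}}(\rho+\epsilon-\text{credit}_k)\Big)^+.
$$

We make three repairs.

- **(R1)** Use the test $Q+\lambda C\le\hat Q+\lambda\hat C$. The proof of Lemma 4 in WLY already reasons as if this were the test.
- **(R2)** Use the credit $g_k+\epsilon/2$.
- **(R3)** Take $\beta=1/2$ and $\chi=K^{1/6}$. This repair is needed only for the explicit threshold on $K$ (Proposition 5).

After (R1) and (R2), the tables matter only through $F=\frac{Q+\lambda C}{1+\lambda}$ and $\hat F=\frac{\hat Q+\lambda\hat C}{1+\lambda}$, so the algorithm takes the following form. To avoid divisibility assumptions, we allow any frame lengths in $[K^\beta,2K^\beta]$.

> **Algorithm 1: Repaired Triple-QA**
>
> Split the $K$ steps into frames with lengths in $[K^\beta,2K^\beta]$, and set $Z\leftarrow0$. In each frame:
>
> 1. Set $\lambda\leftarrow Z/\eta$, $\;F,\hat F\leftarrow H$, and $n\leftarrow0$. Write $f=\frac{r+\lambda g}{1+\lambda}$.
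> 2. At each step $k$ of the frame:
>    - Play $a_k\in\arg\max_a\hat F(s_k,a)$ and observe $r_k,g_k,s_{k+1}$.
>    - Increase $n(s_k,a_k)$ by one and call the result $\tau$.
>    - $F(s_k,a_k)\leftarrow(1-\alpha_\tau)F(s_k,a_k)+\alpha_\tau\big[f(s_k,a_k)+\gamma\max_a\hat F(s_{k+1},a)+b_\tau\big]$.
>    - $\hat F(s_k,a_k)\leftarrow\min\{\hat F(s_k,a_k),F(s_k,a_k)\}$.
> 3. Set $Z\leftarrow\big(Z+K^{-\beta}\sum_{k\in\text{frame}}(\rho+\epsilon/2-g_k)\big)^+$.

**Theorem 1.** *If $K\ge\big(18\kappa\sqrt{SA\iota}/\delta\big)^6$, then Algorithm 1 satisfies*

$$
\text{Regret}(K)\le\frac{18\kappa\sqrt{SA\iota}}{\delta}K^{5/6},\qquad
\text{Violation}(K)\le-3\kappa\sqrt{SA\iota}\,K^{5/6}<0 .
$$

The second inequality implies the violation bound $\frac{92K^{2/3}}{\delta}\log\frac{24}{\delta}-\sqrt{SA\iota}K^{5/6}$ stated by WLY.

## Proof of the Main Theorem

### Notations

Put $c=\kappa\sqrt{SA\iota}$, so that $\epsilon=9c/H$. The hypothesis on $K$ says that $\epsilon\le\delta/2$. Since $\delta\le1$, it gives $H\ge18c$, and in particular $\iota\ge9$. Hence

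$$
3\le3\kappa\le c\le H/18,\qquad SA\le c^2\le cH/18. \tag{3}
$$

Lemmas 2 and 3 concern a single frame, conditionally on the history before it, so $\lambda$ and $f\in[0,1]$ are fixed. Number the steps of the frame $1,\dots,N$. The only facts we use about $\beta$ and $\chi$ in these lemmas are

$$
\chi\ge H,\qquad N\ge H^2\chi, \tag{4}
$$

which hold with or without (R3).

Let $F_k,\hat F_k,n_k$ be the tables before step $k$, with $k=N+1$ denoting the end of the frame. Put $U_k(s)=\max_a\hat F_k(s,a)$ and $f_k=f(s_k,a_k)$. By construction, $\hat F_k\le F_k$, and $U_k(s)\in[0,H]$ is nonincreasing in $k$. For a $\kappa$-bounded policy $\pi$, define

$$
J=\frac{J_r^\pi+\lambda J_g^\pi}{1+\lambda}\in[0,1],\qquad L=\gamma(HJ-\kappa).
$$

### Regret Analysis

We first show that the table never falls below $L$.

**Lemma 2.** *With probability at least $1-1/K$, we have $F_k(s,a)\ge L$ for all $s,a$ and all $k\le N+1$.*

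*Proof.* Let $u=\frac{v^\pi+\lambda w^\pi}{1+\lambda}$, shifted by a constant so that $-\kappa\le u\le0$. Define the barrier

$$
\underline U=HJ+u,\qquad \underline F=f+\gamma P\underline U .
$$

Then $L\le\underline F\le1+\gamma H=H$. Since $\gamma Pu\ge Pu$, equation (1) gives

$$
\max_a\underline F(s,a)\ge\sum_a\pi(a|s)\underline F(s,a)\ge\gamma HJ+J+u(s)=\underline U(s). \tag{5}
$$

After $\tau\ge1$ visits, an entry of $F$ is the average of its $\tau$ targets with weights $\alpha_\tau^i=\alpha_i\prod_{j=i+1}^\tau(1-\alpha_j)$. These weights sum to one because $\alpha_1=1$. By induction each is at most $\alpha_\tau$, because

$$
(1-\alpha_\tau)\alpha_{\tau-1}=\frac{\tau-1}{\chi+\tau-1}\,\alpha_\tau\le\alpha_\tau . \tag{6}
$$

Thus $\sum_i(\alpha_\tau^i)^2\le\alpha_\tau$.

For each $(s,a)$, draw independent states $s'_1,\dots,s'_N\sim p(\cdot|s,a)$ in advance, and let the $i$th visit to $(s,a)$ lead to $s_i'$. This does not change the law of the trajectory. Hoeffding's inequality (Hoeffding 1963) says that a sum of independent variables with ranges of lengths $\ell_i$ falls more than $b$ below its mean with probability at most $\exp(-2b^2/\sum_i\ell_i^2)$. So for fixed $(s,a,\tau)$, the inequality

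$$
\sum_{i=1}^\tau\alpha_\tau^i\,\underline U(s_i')\ge P\underline U(s,a)-b_\tau \tag{7}
$$

fails with probability at most $\exp\big(-2b_\tau^2/(\kappa^2\alpha_\tau)\big)=e^{-2\iota}\le K^{-3}$. There are $SAN\le K^2$ triples, so with probability at least $1-1/K$ it holds for all of them.

On this event we prove $\hat F_k\ge\underline F$ by induction on $k$. It holds for $k=1$. If it holds up to $k$, then $U_j\ge\underline U$ for all $j\le k$, by (5). Let step $k$ be the $\tau$th visit to $(s,a)$. By (7), and since $b_i\ge b_\tau$ for $i\le\tau$,

$$
F_{k+1}(s,a)\ge\sum_{i=1}^\tau\alpha_\tau^i\big[f(s,a)+\gamma\underline U(s_i')+b_i\big]\ge\underline F(s,a)-\gamma b_\tau+b_\tau\ge\underline F(s,a).
$$

So $\hat F_{k+1}\ge\underline F$. We conclude that $F_k\ge\hat F_k\ge\underline F\ge L$ for every $k$. □

Low rewards pull the table down. Since the table stays above $L$, the rewards cannot be low on average. The next lemma makes this precise.

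**Lemma 3.** *For every $\kappa$-bounded policy $\pi$,*

$$
\mathbb E\sum_{k=1}^N(J-f_k)\le\frac{N\epsilon}{2}.
$$

*Proof.* Work on the event of Lemma 2 and consider the potential

$$
\Phi_k=\sum_{s,a}\frac{\chi+n_k(s,a)}{\chi+1}\big(F_k(s,a)-L\big)\ \ge0 .
$$

Let step $k$ be the $\tau_k$th visit to $(s_k,a_k)$. Write $x=F_k(s_k,a_k)$ for the old entry and $y=f_k+\gamma U_k(s_{k+1})+b_{\tau_k}$ for its target. Only one term of $\Phi$ changes. Its entry moves by $\alpha_{\tau_k}(y-x)$, and its weight rises by $\frac1{\chi+1}$ to $1/\alpha_{\tau_k}$. Since $x\ge L$ and $\chi\ge H$,

$$
\Phi_{k+1}-\Phi_k=y-x+\frac{x-L}{\chi+1}\le y-\gamma x-\frac LH .
$$

The action is greedy, so $x\ge\hat F_k(s_k,a_k)=U_k(s_k)$. Summing over $k$ and using $\Phi_{N+1}\ge0$, we obtain

$$
\sum_{k=1}^N\Big(\frac LH-f_k\Big)\le\Phi_1+\gamma\sum_{k=1}^N\big(U_k(s_{k+1})-U_k(s_k)\big)+\sum_{k=1}^Nb_{\tau_k}. \tag{8}
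$$

We bound the three terms on the right. First, $\Phi_1\le SA(H+\kappa)\le2SAH$. Second, each $U_k(s)$ starts at $H$, never increases, and stays nonnegative. Therefore

$$
\sum_k\big(U_k(s_{k+1})-U_k(s_k)\big)=U_{N+1}(s_{N+1})-H+\sum_k(U_k-U_{k+1})(s_{k+1})\le SH .
$$

By (3) and (4), the first two terms total at most $3SAH\le cN/(6H)$. Third, by $\sum_{\tau\le n}\tau^{-1/2}\le2\sqrt n$, the Cauchy–Schwarz inequality, and (4),

$$
\sum_kb_{\tau_k}\le2\kappa\sqrt{\iota(\chi+1)}\sum_{s,a}\sqrt{n_{N+1}(s,a)}\le2c\sqrt{(\chi+1)N}\le\frac{3cN}{H}.
$$

Finally, $J-L/H=(J+\gamma\kappa)/H\le2\kappa/H$, and the failure event of Lemma 2 contributes at most $N/K\le N/H$ to the expectation. Since $2\kappa+1\le c$,

$$
\mathbb E\sum_k(J-f_k)\le\Big(2\kappa+1+\frac c6+3c\Big)\frac NH\le\frac{9c}{2}\cdot\frac NH=\frac{N\epsilon}2. \qquad\square
$$

We now add up the frames $T=1,\dots,M$. Frame $T$ has length $N_T$ and multiplier $\lambda_T$, and $\mathbb E_T$ denotes expectation given the history before it. Put

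$$
D_T=\sum_{k\in\text{frame }T}\Big(\rho+\frac\epsilon2-g_k\Big),\qquad B=\eta K^\beta .
$$

Then $\lambda_1=0$ and $\lambda_{T+1}=(\lambda_T+D_T/B)^+$. Also $|D_T|\le N_T\le2K^\beta$, because $\rho+\epsilon/2\in[0,1]$.

Apply Lemma 3 to $\pi^{\epsilon,*}$ and multiply by $1+\lambda_T$. The utility rate of this policy is at least $\rho+\epsilon$, so a term $\lambda_TN_T\epsilon/2$ cancels from both sides and leaves

$$
\mathbb E_T\Big[\sum_{k\in\text{frame }T}(J_r^{\epsilon,*}-r_k)+\lambda_TD_T\Big]\le\frac{N_T\epsilon}2. \tag{9}
$$

Squaring the multiplier update and using $1/\eta\le\epsilon/2$ gives

$$
\frac B2\big(\lambda_{T+1}^2-\lambda_T^2\big)\le\lambda_TD_T+\frac{D_T^2}{2B}\le\lambda_TD_T+\frac{N_T}{\eta}\le\lambda_TD_T+\frac{N_T\epsilon}2. \tag{10}
$$

Combining (9) and (10) and summing over $T$ yields

$$
\boxed{\ \mathbb E\sum_{k=1}^K(J_r^{\epsilon,*}-r_k)+\frac B2\,\mathbb E\big[\lambda_{M+1}^2\big]\le K\epsilon .\ } \tag{11}
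$$

Dropping the second term and using (2), we get

$$
\text{Regret}(K)\le K\epsilon+\frac{K\epsilon}\delta\le\frac{2K\epsilon}{\delta}=\frac{18c}{\delta}K^{5/6}.
$$

### Constraint Violation Analysis

The multiplier update gives $D_T\le B(\lambda_{T+1}-\lambda_T)$. Hence

$$
\text{Violation}(K)=\mathbb E\sum_TD_T-\frac{K\epsilon}2\le B\,\mathbb E[\lambda_{M+1}]-\frac{9c}2K^{5/6}. \tag{12}
$$

The first term of (11) is at least $-K$, so $\mathbb E[\lambda_{M+1}^2]\le2K(1+\epsilon)/B\le3K/B$. Under (R3) we have $B=K^{2/3}$, and Jensen's inequality gives $B\,\mathbb E[\lambda_{M+1}]\le\sqrt{3KB}=\sqrt3K^{5/6}$. Since $c\ge3$,

$$
\text{Violation}(K)\le\Big(\sqrt3-\frac{9c}2\Big)K^{5/6}\le-3cK^{5/6}.
$$

This proves Theorem 1. □

## Counterexamples

This section is not used in the proof of Theorem 1. It shows that the theorem becomes false if any one of the three repairs is omitted. The examples have one state, so all spans vanish and $\kappa=1$.

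**Proposition 4.** *Consider one state and two actions, with $(r,g)=(1,0)$ for action 1 and $(r,g)=(0,3/4)$ for action 2. Let $\rho=1/2$ and $\delta=1/4$. Under any tie-breaking rule, the original Triple-QA has $\text{Violation}(K)=(1/2-o(1))K$. The same holds whenever at least one of (R1) and (R2) is omitted, with or without (R3).*

*Proof.* Let $\bar b_\tau=\sum_i\alpha_\tau^ib_i$. As in Jin et al. (2018), $\bar b_\tau\le2b_\tau$. Indeed, $\bar b_1=b_1$, and by induction and (6),

$$
\bar b_\tau\le2(1-\alpha_\tau)b_{\tau-1}+\alpha_\tau b_\tau\le\big(2\sqrt{1-\alpha_\tau}+\alpha_\tau\big)b_\tau\le2b_\tau .
$$

So $\bar b_{\tau_0}\le1/4$ for $\tau_0=\lceil64\iota(\chi+1)\rceil=o(K^\beta)$. It suffices to show that action 2 is played at most $\tau_0$ times in each frame.

*Without (R1).* All entries of $\hat Q$ and $\hat C$ are at most $H$. As long as $\hat Q(1)=\hat C(1)=H$, every greedy action has $\hat Q=H$, so $\hat V=H$. Every target for $Q(1)$ is then $1+\gamma H+b_\tau>H$, and action 1 fails the test. Hence $\hat Q(1)=\hat C(1)=H$ throughout the frame.

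Until action 2 first passes the test, $\hat V=\hat W=H$. After $\tau$ plays it therefore has $Q(2)=H-1+\bar b_\tau$ and $C(2)=Q(2)+3/4$. It passes no later than its $\tau_0$th play. At that point $\hat Q(2)\le H-3/4$, and it is not played again in the frame.

*With (R1) but without (R2).* Suppose $Z=0$ at the start of a frame, so that the test is $Q\le\hat Q$. As before, action 1 never passes, $Q(2)=H-1+\bar b_\tau$, and action 2 is abandoned after at most $\tau_0$ plays. Both entries of $\hat C$ stay at least $3H/4$, because $\hat C(1)=H$ and, inductively, each target for $C(2)$ is at least $\frac34+\gamma\frac{3H}4=\frac{3H}4$. Every credit is thus at least $3/4$, which exceeds $\rho+\epsilon$ for large $K$. So $Z$ remains $0$. □

In this example $(1-\gamma)\hat C(1)=1$ while $g(1)=0$, which contradicts Lemma 7 of WLY. The proof of that lemma, at their Eq. (49), applies to the hatted tables a recursion that only $Q$ and $C$ satisfy.

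The last result describes what holds with the original $\beta$ and $\chi$.

**Proposition 5.** *Make repairs (R1) and (R2), but keep $\beta=2/3$ and $\chi=K^{1/3}$.*

*(a) The regret bound of Theorem 1 still holds.*

*(b) For every large $K$, some CMDP satisfies the hypothesis of Theorem 1 and has $\text{Violation}(K)>0$.*

*(c) If $\pi^{\theta,*}$ is $\kappa$-bounded for some $\theta$ with $\max\{2\epsilon,1/c\}\le\theta\le\delta$, then $\text{Violation}(K)\le-cK^{5/6}$.*

For a fixed CMDP with $\rho>0$ and with $\kappa$ as in Eq. (17) of WLY, part (c) applies with $\theta=\min\{\delta,\rho/2\}$ for all sufficiently large $K$.

*Proof.* Inequalities (11) and (12) did not use (R3), so they hold with $B=K^{5/6}$. This gives (a).

For (b), take one state, $\rho=1/2$, $\delta=2\epsilon$, and two actions with $(r,g)=(1,\frac12-\delta)$ and $(0,\frac12+\delta)$. The hypothesis on $K$ holds with equality. Since $D_T\le3\epsilon N_T$, we always have $\lambda_T\le3\epsilon K/B=3\epsilon H$. Hence $\epsilon\lambda_T\le243c^2/H=o(1)$.

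Let $x_T$ be the conditional expected fraction of frame $T$ spent on action 2. Lemma 3, for the policy that always plays action 1, gives

$$
x_T(1-2\delta\lambda_T)\le(1+\lambda_T)\epsilon/2 .
$$

So $x_T=o(1)$ uniformly, and $\text{Violation}(K)=(1-o(1))\delta K>0$.

For (c), Lemma 3 applied to $\pi^{\theta,*}$ gives

$$
\lambda_T\,\mathbb E_T[D_T]\le N_T\big(1+\epsilon/2-\lambda_T(\theta-\epsilon)\big)\le N_T\big(5/4-\lambda_T\theta/2\big).
$$

Put $Y_T=(\lambda_T-3/\theta)^+$. Then $Y_T\,\mathbb E_T[D_T]\le0$ and $Y_{T+1}^2\le(Y_T+D_T/B)^2$. Summing over frames gives $\mathbb E[Y_{M+1}^2]\le2K^{1+\beta}/B^2=2$. Hence $\mathbb E[\lambda_{M+1}]\le3/\theta+\sqrt2\le7c/2$, and (12) finishes the proof. □

## Conclusion

The guarantee stated by WLY fails for Triple-QA as printed and holds in full after three repairs. Within a frame, a barrier keeps the Q-table high, and a weighted sum of its entries turns this into a bound on the Lagrangian regret. Across frames, the single inequality (11) controls both the regret and the violation. We have not tried to improve the exponent $5/6$.
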